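# Optimal forward-solve cost of differential entropy in Bayesian optimal experimental design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under additive Gaussian noise, the expected information gain of an experiment is the differential entropy of the evidence minus a constant. Chen, Helin, Hyvönen and Suzuki approximate this entropy with quasi-Monte Carlo Gaussian mixtures. For a forward model with $K$ parameters, mixed smoothness $\alpha$, error $K^{-\eta}$ and evaluation cost $K^\omega$, they obtain the formal cost $\varepsilon^{-1/\alpha-\omega/\eta}$ for accuracy $\varepsilon$, leaving aside how the constants depend on $K$.

We determine the optimal cost in this model over all adaptive randomized algorithms. Its exponent is $\max\{2,\omega/\eta\}$ for every $\alpha$, even if all partial derivatives are bounded uniformly in $K$ and every solve also returns a Jacobian. For $\eta>1/2$ we find the exact order, including logarithms. Deterministic algorithms need cost $\exp(\Theta(\varepsilon^{-1/\eta}))$. If the number of parameters is decoupled from the resolution $K$ and $\omega<2\eta$, the exponent $2$ can be beaten if and only if that number is $O(\log K)$.

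**Keywords:** Bayesian optimal experimental design, differential entropy, quasi-Monte Carlo, multilevel Monte Carlo, lower bounds, curse of dimensionality.

**Mathematics Subject Classification:** 62K05, 62F15, 65C05, 65D32, 65Y20

## 1 Introduction

When an experiment is modeled by a partial differential equation, the effort of comparing designs goes mostly into solving that equation. It is therefore useful to know how many solves, and of what accuracy, any method must spend on a single design.

We first fix notation. Let the unknown $X$ have the uniform prior $\mu$ on $[0,1]^{\mathbb N}$. For a fixed design, and after whitening the noise, the data are
$$Y=\mathcal G(X)+Z,\qquad Z\sim\mathcal N(0,I_d).$$
With $\varphi$ denoting the density of $Z$, the evidence and its entropy are
$$\pi_{\mathcal G}(y)=\mathbb E\,\varphi(y-\mathcal G(X)),\qquad J(\mathcal G)=-\int_{\mathbb R^d}\pi_{\mathcal G}\log\pi_{\mathcal G}\,\mathrm dy .$$
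The expected information gain (EIG) equals $J(\mathcal G)-\frac d2\log(2\pi e)$. The forward map is available only through approximations $\mathcal G_K$. The map $\mathcal G_K$ depends on $K$ parameters, has $L^2(\mu)$-error $O(K^{-\eta})$, and costs $K^\omega$ per evaluation.

Chen, Helin, Hyvönen and Suzuki [5] replace the evidence by the Gaussian mixture model (GMM)
$$\pi_M^K(y)=\frac1M\sum_{m=1}^M\varphi(y-\mathcal G_K(X_m)).\tag{1}$$
With Monte Carlo (MC) nodes, the sampling error of its entropy is $O(M^{-1/2})$. With quasi-Monte Carlo (QMC) nodes and $\mathcal G_K\in W^{\alpha,\infty}_{\rm mix}$, it is almost $O(M^{-\alpha})$. For a root mean-squared error (RMSE) $\varepsilon$, this suggests the costs $\varepsilon^{-2-\omega/\eta}$ and $\varepsilon^{-1/\alpha-\omega/\eta}$ listed in [5, Table 1].

The authors of [5] call the QMC costs formal, because their constants depend on $K$. They also state, without proof, that such a dependence cannot in general be avoided. This leaves open how strong the dependence is, whether some other method attains the listed costs, and what the best possible cost is.

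### 1.1 Our contribution

We answer these questions for arbitrary adaptive algorithms. As in [5, Table 1], only forward solves are charged.

- **Optimal cost.** For $\eta>1/2$ and every $\alpha\in\mathbb N\cup\{\infty\}$, the optimal randomized cost has the exact order
$$\varepsilon^{-2}|\log\varepsilon|^{\omega-2\eta}\ \ (\omega<2\eta),\qquad \varepsilon^{-2}|\log\varepsilon|^{2}\ \ (\omega=2\eta),\qquad \varepsilon^{-\omega/\eta}\ \ (\omega>2\eta);$$
see Theorem 3. For $\eta\le1/2$, only the power of the logarithm in the first case is left open. The optimum is attained by using (1) as a coarse pilot and adding a multilevel correction (Theorem 1).
- **Dimension dependence.** Even if all partial derivatives of $\mathcal G_K$ are bounded by one constant, no algorithm improves on $M^{-1/2}$ by more than a logarithmic factor until $M$ is exponential in $K$. The constant in [5, Theorem 3] must therefore grow exponentially (Corollary 1).
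- **Randomization is necessary.** The optimal deterministic cost is $\exp(\Theta(\varepsilon^{-1/\eta}))$ (Theorem 2).
- **When smoothness helps.** Let $\mathcal G_K$ depend on $s_K$ parameters instead of $K$, and let $\omega<2\eta$. An exponent below $2$ is attainable exactly when $s_K=O(\log K)$. We also find the optimal exponent when $s_K=o(\log K)$ (Theorem 4).

| Method | Parameters | Exponent of $1/\varepsilon$ in the cost |
|---|---|---|
| MC mixture [5] | $K$ | $2+\omega/\eta$ |
| QMC mixture [5], formal | $K$ | $1/\alpha+\omega/\eta$ |
| Best randomized algorithm | $K$ | $\max\{2,\ \omega/\eta\}$ |
| Best deterministic algorithm | $K$ | $\infty$ |
| Best randomized algorithm | $o(\log K)$ | $\max\{\frac{2\alpha}{2\alpha+1}(1/\alpha+\omega/\eta),\ \omega/\eta\}$ |

*Table 1: Forward-solve cost exponents. The last three rows are proved here.*

Thus, with $K$ parameters, the formal QMC exponent is unattainable when it is below $2$ and suboptimal when it is above $2$.

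### 1.2 Other related work

Multilevel estimators of the EIG are studied in [2, 4, 9], and median QMC estimators in [3]. Kaarnioja and Schillings [14] obtain dimension-independent QMC rates when the derivative bounds decay summably in the coordinate index. These are upper bounds. Goldfeld et al. [10] prove a lower bound for smoothed entropies that is exponential in the data dimension, for estimators that receive independent samples. Our lower bounds hold already for scalar data, and the algorithm chooses its nodes and resolutions.

Multilevel MC and its three cost regimes are due to Heinrich [11] and Giles [8]. The closest lower bound is that of Creutzig et al. [6], who prove near-optimality of multilevel MC for integrating Lipschitz functionals. That result does not exclude gains from smoothness, which are the subject here.

For deterministic integration, the curse of dimensionality under finitely many bounded derivatives is proved in [13]. With all partial derivatives bounded, strong tractability is excluded in [21].

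Several of our tools are borrowed. The cross-entropy in Lemma 1 underlies the variational marginal estimator of [7]. The function in Lemma 4(ii) is related to the sum-of-squares bounds of Vybíral [19] and Hinrichs et al. [12] for Hilbert spaces, and its feature map is familiar from tensor networks [18]. The averaging argument and the bump functions of Section 5 go back to Bakhvalov [1]. Hiding a trace in a random matrix is modeled on lower bounds for trace estimation, cf. [16].

### 1.3 Outline

Section 2 defines the cost model and proves two properties of the entropy. Section 3 constructs the estimator. Section 4 proves the matching lower bounds, and Section 5 treats slowly growing parameter dimensions. Section 6 concludes.

## 2 Cost model and cross-entropy decomposition

Fix $d\in\mathbb N$, $B,\eta>0$, $\omega\ge0$ and $\alpha\in\mathbb N\cup\{\infty\}$. Let $(s_K)_{K\ge1}$ be a nondecreasing sequence of positive integers that is not identically $1$. The setting of [5] is $s_K=K$.

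We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2(\mu)$-norm, and
$$\|f\|_{\alpha,\rm mix}=\sup_{|\tau|_\infty\le\alpha}\ \operatorname*{ess\,sup}_{x}|\partial^\tau f(x)|$$
for the norm of $W^{\alpha,\infty}_{\rm mix}$. Elements of this space are identified with their continuous representatives. Unless stated otherwise, constants $c,C>0$ depend only on $d,B,\eta,\omega,\alpha$.

**Assumption A.** The map $\mathcal G:[0,1]^{\mathbb N}\to\mathbb R^d$ and its approximations satisfy, for every $K\ge1$:

1. $\mathcal G_K$ depends only on $x_1,\dots,x_{s_K}$, and $\|\mathcal G_K\|_{\alpha,\rm mix}\le B$;
2. $\|\mathcal G-\mathcal G_K\|_2\le BK^{-\eta}$.

We call such a hierarchy *admissible*. It satisfies $|\mathcal G|\le B$ almost everywhere. The uniformity in $K$ of the first bound is not required in [5], and it makes our lower bounds stronger.

An *algorithm* makes queries $(K,x)$, receives $\mathcal G_K(x)$, and pays $K^\omega$ for each. Its queries, stopping decision and output are measurable functions of the previous answers and a random seed. Let $\operatorname{Cost}(\varepsilon)$ be the infimum of the worst-case expected cost over algorithms that estimate $J(\mathcal G)$ with RMSE at most $\varepsilon$ for every admissible hierarchy. Define $\operatorname{Cost}^{\rm det}(\varepsilon)$ in the same way without the seed.

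The maps in our lower bounds are smooth, and there we let each query return the Jacobian of $\mathcal G_K$ as well.

The first lemma turns the entropy into a prior expectation, up to a remainder of second order.

**Lemma 1.** *Let $\mathcal G$ and $S$ be measurable maps into the ball $\{|z|\le B\}$.*

*(i) Let $\rho=\nu*\varphi$ for a probability measure $\nu$ on this ball, and set $\psi_\rho(z)=-\mathbb E\log\rho(z+Z)$. Then $\psi_\rho$ is $2B$-Lipschitz on the ball, and*
$$\mathbb E\,\psi_\rho(\mathcal G(X))=J(\mathcal G)+D_{\rm KL}(\pi_{\mathcal G},\rho).\tag{2}$$

*(ii) We have $|J(\mathcal G)-J(S)|\le2B\|\mathcal G-S\|_2$ and $D_{\rm KL}(\pi_{\mathcal G},\pi_S)\le C\|\mathcal G-S\|_2^2$.*

*(iii) If $\rho=\frac1M\sum_{m=1}^M\varphi(\cdot-S(X_m))$ with independent $X_m\sim\mu$, then*
$$\big(\mathbb E\,D_{\rm KL}(\pi_{\mathcal G},\rho)^2\big)^{1/2}\le C\big(\|\mathcal G-S\|_2^2+M^{-1}\big).$$

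*Proof.* We have $-\nabla\log\rho(y)=y-m(y)$, where $m(y)$ is a weighted mean of points in the ball. Hence $\nabla\psi_\rho(z)=z-\mathbb E\,m(z+Z)$ has norm at most $2B$ on the ball. Both sides of (2) equal $-\int\pi_{\mathcal G}\log\rho$. This proves (i).

Taking $\rho=\pi_S$ gives $J(\mathcal G)-J(S)\le\mathbb E[\psi_\rho(\mathcal G(X))-\psi_\rho(S(X))]$. The first bound in (ii) follows by symmetry.

On the ball, the ratio $\Lambda_z(y)=\varphi(y-z)/\varphi(y)$ satisfies
$$e^{-B|y|-B^2/2}\le\Lambda_z(y)\le e^{B|y|},\qquad|\nabla_z\Lambda_z(y)|\le(|y|+B)e^{B|y|}.$$
Since $D_{\rm KL}\le\chi^2$, it follows that
$$D_{\rm KL}(\pi_{\mathcal G},\rho)\le\int\Big(\frac{\pi_{\mathcal G}-\rho}{\varphi}\Big)^2e^{B|y|+B^2/2}\varphi\,\mathrm dy .\tag{3}$$
Moreover, $|\pi_{\mathcal G}-\pi_S|/\varphi\le(|y|+B)e^{B|y|}\|\mathcal G-S\|_2$, which completes (ii).

In (iii), $(\rho-\pi_S)(y)/\varphi(y)$ is the mean of $M$ independent centered variables bounded by $e^{B|y|}$. Its fourth moment is at most $3e^{4B|y|}M^{-2}$. Minkowski's integral inequality applied to (3) now gives the claim. ∎

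For the lower bounds, we need a family of maps on which the entropy is monotone. Let $a=B/2$, and let $e_1$ be the first unit vector of $\mathbb R^d$.

**Lemma 2.** *There are $r\in(0,B/2]$ and $c_1>0$, depending only on $B$, with the following property. If $h_0\le h_1$ are measurable functions of $(x_2,x_3,\dots)$ with values in $[a-r,a+r]$, then*
$$J(x_1h_1e_1)-J(x_1h_0e_1)\ge c_1\,\mathbb E(h_1-h_0).$$

*Proof.* The last $d-1$ data components add a constant to $J$, so we may take $d=1$. Put $h_t=(1-t)h_0+th_1$, and let $\pi_t$ be the density of $Y_t=X_1h_t+Z$. Then $-(\log\pi_t)'(y)=y-m_t(y)$, where
$$m_t(y)=\frac{\mathbb E[X_1h_t\,\varphi(y-X_1h_t)]}{\mathbb E\,\varphi(y-X_1h_t)},\qquad|m_t|\le B.$$

The derivatives of $\pi_t$ have Gaussian tails, and $|\log\pi_t(y)|\le C(1+y^2)$. We may therefore differentiate under the integral and integrate by parts:
$$\frac{\mathrm d}{\mathrm dt}J(x_1h_t)=\mathbb E\big[(h_1-h_0)X_1(Y_t-m_t(Y_t))\big]=\mathbb E\big[(h_1-h_0)D_t(h_t)\big].$$
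Here $D_t(b)=b\,\mathbb EX_1^2-\mathbb E[X_1m_t(bX_1+Z)]$, and the last step uses the independence of $(X_1,Z)$ from $(X_2,X_3,\dots)$.

Let $r\to0$ along any sequence of choices of $h_0,h_1,t$ and $b\in[a-r,a+r]$. Then $m_t(y)$ converges locally uniformly to $a\,\mathbb E[X_1\mid aX_1+Z=y]$. By dominated convergence,
$$D_t(b)\to D_*:=a\,\mathbb E\operatorname{Var}(X_1\mid aX_1+Z)>0 .$$
Hence, for a sufficiently small $r$, we have $D_t(b)\ge D_*/2=:c_1$ for all such choices. Integrating over $t\in[0,1]$ finishes the proof. ∎

The constants $a$, $r$ and $c_1$ are fixed from now on.

## 3 Multilevel correction of the GMM evidence surrogate

By (2), a surrogate $\rho$ with $D_{\rm KL}(\pi_{\mathcal G},\rho)=O(\varepsilon)$ is good enough, provided we estimate $\mathbb E\,\psi_\rho(\mathcal G(X))$ separately. We do this by multilevel MC, with a sparse-grid interpolant as the coarsest level. The following estimate is classical, cf. [20]. Appendix A gives a proof that tracks the dimension.

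**Lemma 3.** *Let $k\le\alpha$ be a positive integer, and let $\gamma>0$. There is $A=A(k,\gamma)>1$ such that, for all $s\in\mathbb N$ and $\delta\in(0,1]$, every $f:[0,1]^s\to\mathbb R^d$ with finite norm $\|f\|_{\alpha,\rm mix}$ can be approximated with uniform error at most $\delta\|f\|_{\alpha,\rm mix}$ from its values at no more than $A^s\delta^{-1/k-\gamma}$ fixed points.*

Let $\varepsilon\in(0,1)$, and choose an integer $1\le K_0\le\varepsilon^{-1/\eta}$. Set $K_\ell=2^\ell K_0$, let $L$ be the first index with $K_L\ge\varepsilon^{-1/\eta}$, and define
$$\Sigma=\sum_{\ell=0}^LK_\ell^{\omega/2-\eta},\qquad M_\ell=\big\lceil\varepsilon^{-2}\,\Sigma\,K_\ell^{-\eta-\omega/2}\big\rceil.$$
The estimator is computed in three steps.

1. Apply Lemma 3 to $\mathcal G_{K_0}$ with $\delta=K_0^{-\eta}$. Project the values of the approximation onto the ball of radius $B$, and call the result $S$.
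2. Let $j$ be the first index with $K_j^{2\eta}\ge1/\varepsilon$. If $j=0$, set $\rho=\pi_S$. Otherwise, let $\rho$ be the mixture (1) with $K=K_j$ and $\lceil1/\varepsilon\rceil$ independent prior samples.
3. Put $F_{-1}=\psi_\rho\circ S$ and $F_\ell=\psi_\rho\circ\mathcal G_{K_\ell}$. With new independent samples $X_{\ell,m}\sim\mu$, return
$$\widehat J=\int F_{-1}\,\mathrm d\mu+\sum_{\ell=0}^L\frac1{M_\ell}\sum_{m=1}^{M_\ell}(F_\ell-F_{\ell-1})(X_{\ell,m}).$$

Neither $\psi_\rho$ nor the integral of $F_{-1}$ requires further forward solves.

**Theorem 1.** *Under Assumption A, the estimator $\widehat J$ has RMSE at most $C\varepsilon$ and cost at most*
$$A^{s_{K_0}}K_0^{\,\omega+\eta/k+\eta\gamma}+C\,\varepsilon^{-2}\Sigma^2 .\tag{4}$$

*Proof.* Condition on $\rho$. Lemma 1(i) and Assumption A give $\|F_\ell-F_{\ell-1}\|_2\le CK_\ell^{-\eta}$ for $0\le\ell\le L$. The conditional variance of $\widehat J$ is thus at most $C\sum_\ell K_\ell^{-2\eta}/M_\ell\le C\varepsilon^2$. By (2),
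$$\big|\mathbb E[\widehat J\mid\rho]-J(\mathcal G)\big|\le2B^2K_L^{-\eta}+D_{\rm KL}(\pi_{\mathcal G},\rho).$$
The last term has root mean square at most $C\varepsilon$, by Lemma 1(ii) if $j=0$ and by Lemma 1(iii) otherwise. This proves the error bound.

The first term in (4) bounds the cost of Step 1. If $j\ge1$, then $j\le L$ and $K_j^{2\eta}<4^\eta/\varepsilon$. Step 2 therefore costs at most
$$2\varepsilon^{-1}K_j^\omega\le C\varepsilon^{-2}K_j^{\omega-2\eta}\le C\varepsilon^{-2}\Sigma^2 .$$
Since $K_L\le2\varepsilon^{-1/\eta}$, the number rounded up in the definition of $M_\ell$ is at least $\varepsilon^{-2}K_\ell^{-2\eta}\ge4^{-\eta}$. Rounding changes it by a bounded factor, so Step 3 costs at most $2\sum_\ell M_\ell K_\ell^\omega\le C\varepsilon^{-2}\Sigma^2$. ∎

## 4 Lower bounds

A function whose partial derivatives are all bounded by one constant is analytic, so we cannot hide bumps between the query points. We use quadratic forms in a tensor product of unit vectors instead. For $u\in\mathbb R^n$ and a real $2^n\times2^n$ matrix $H$, let
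$$\Phi(u)=\bigotimes_{j=1}^n\begin{pmatrix}\cos(u_j/2)\\ \sin(u_j/2)\end{pmatrix},\qquad q_H(u)=\Phi(u)^\top H\,\Phi(u).$$
Note that $|\Phi|=1$, so $q_I=1$. Below, $\|q\|_\infty$ is the supremum over $\mathbb R^n$, while integrals and $\|q\|_2$ refer to $[0,1]^n$. Set
$$\lambda=\tfrac12+\sin\tfrac12<\frac1{1.02},\qquad b_n=2\sqrt{2n\log(14n)} .$$

**Lemma 4.**

*(i) For every multi-index $\tau$, $\|\partial^\tau q_H\|_\infty\le\|q_H\|_\infty$.*

*(ii) Let $\Pi$ be the orthogonal projection onto the span of $\Phi(u^1),\dots,\Phi(u^m)$, and let $p=q_{I-\Pi}$. Then $0\le p\le1$, both $p$ and $\nabla p$ vanish at $u^1,\dots,u^m$, and*
$$\int p\,\mathrm du\ge1-m\lambda^n .$$

*(iii) If $W$ has independent standard normal entries, then $\mathbb E\|q_W\|_\infty\le b_n$ and $\mathbb P(\|q_W\|_2>4)\le\lambda^n/100$.*

*Proof.* (i) As a function of one variable, $q_H$ has the form $\beta_0+\beta_1\cos u_j+\beta_2\sin u_j$. Its derivative is bounded by $(\beta_1^2+\beta_2^2)^{1/2}\le\|q_H\|_\infty$. The derivative again has this form in every variable, so the bound can be iterated.

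(ii) The first assertions follow from $p=|(I-\Pi)\Phi|^2$. The matrix $R=\int\Phi\Phi^\top\mathrm du$ is the $n$-th tensor power of
$$\frac12\int_0^1\begin{pmatrix}1+\cos t&\sin t\\ \sin t&1-\cos t\end{pmatrix}\mathrm dt,$$
whose eigenvalues are $\frac12\big(1\pm|\int_0^1e^{it}\mathrm dt|\big)=\frac12\pm\sin\frac12$. Thus $R$ has trace $1$ and largest eigenvalue $\lambda^n$. Since $\Pi$ has rank at most $m$,
$$\int p\,\mathrm du=1-\operatorname{tr}(\Pi R)\ge1-m\lambda^n.$$

(iii) The field $q_W$ is centered Gaussian with covariance $\kappa(u,u')=\langle\Phi(u),\Phi(u')\rangle^2\in[0,1]$ and unit variance. We use the usual net argument for random trigonometric polynomials [15]. Take $7n$ equispaced points per period in each coordinate. Every point is within $1/(2n)$ of this grid in each coordinate, so (i) gives $\|q_W\|_\infty\le2\max_{\rm grid}|q_W|$. The expected maximum is at most $\sqrt{2\log(2(7n)^n)}\le b_n/2$.

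Finally, $\|q_W\|_2^2$ has mean $1$ and variance
$$2\iint\kappa^2\le2\iint\kappa=2\operatorname{tr}R^2\le2\lambda^n.$$
Chebyshev's inequality gives $\mathbb P(\|q_W\|_2^2>16)\le2\lambda^n/225$. ∎

**Remark 1.** Parts (i) and (ii) also show that deterministic integration with error $\varepsilon$ needs at least $(1-\varepsilon)\lambda^{-n}$ nodes on the class of functions on $[0,1]^n$ whose partial derivatives are all bounded by one. This class is the subject of [17, Open Problem 2]. The argument is short and close in spirit to [19], and we claim no priority for this consequence.

### 4.1 Deterministic algorithms

**Theorem 2.** *If $s_K=K$, then $\log\operatorname{Cost}^{\rm det}(\varepsilon)\asymp\varepsilon^{-1/\eta}$ as $\varepsilon\to0$.*

*Proof.* For the upper bound, apply Lemma 3 with $k=\gamma=1$ and $\delta=\varepsilon$ to $\mathcal G_K$, where $K=\lceil\varepsilon^{-1/\eta}\rceil$. Project onto the ball to obtain $S$, and return $J(S)$. The error is at most $C\varepsilon$ by Lemma 1(ii), and the cost is at most $K^\omega A^K\varepsilon^{-2}$. It remains to rescale $\varepsilon$.

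For the lower bound, let $K_1$ be the largest integer with $c_1rK_1^{-\eta}>8\varepsilon$, and put $n=K_1-2$. Run the algorithm on the hierarchy $\mathcal G_K=ax_1e_1$. Suppose it makes at most $\lambda^{-n}/2$ queries. Construct $p$ as in Lemma 4(ii) from the coordinates $u=(x_2,\dots,x_{n+1})$ of these queries.

Now keep $\mathcal G_K$ for $K<K_1$, and for $K\ge K_1$ replace it by
$$x_1\big(a+rK_1^{-\eta}x_{K_1}\,p(u)\big)e_1 .$$
By Lemma 4, the new hierarchy is admissible and gives the same answers. By Lemma 2, its entropy is larger by at least $c_1rK_1^{-\eta}/4>2\varepsilon$. The algorithm therefore fails on one of the two hierarchies.

Each query costs at least $1$, so $\operatorname{Cost}^{\rm det}(\varepsilon)\ge\lambda^{-n}/2$ with $n\asymp\varepsilon^{-1/\eta}$. ∎

### 4.2 Randomized algorithms

A randomized algorithm does not reveal its nodes in advance. We therefore draw the forward map at random and use the function $p$ as a direction in which the map is still uncertain after the queries.

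**Lemma 5.** *For $g\in\mathbb R^P$, let $\mathcal G_K^g=x_1h_K^ge_1$. Here $h^g_K$ is a smooth function of $x_2,\dots,x_{s_K}$ that is affine in $g$ and equals $h^g$ for all large $K$. Suppose that $T,\Delta>0$ satisfy the following conditions.*

*(a) There is a Borel set $\mathcal C\subset\mathbb R^P$ of standard Gaussian measure at least $0.9$ on which the hierarchy is admissible and $|h^g-a|\le r$.*

*(b) To each list of queries with total cost at most $T$, one can measurably assign a unit vector $v$ such that translating $g$ along $v$ does not change the answers, and $w=h^{g+v}-h^g$ satisfies $w\ge0$ and $\mathbb Ew\ge\Delta$.*

*Then every algorithm with expected cost at most $T/10$ for all $g\in\mathcal C$ has RMSE greater than $c_1\Delta/8$ for some $g\in\mathcal C$.*

*Proof.* Modify the algorithm so that it stops and returns $0$ just before its cost would exceed $T$. It then makes at most $T$ queries. Let $g$ be standard Gaussian and independent of the seed. Let $E$ be the event that $g\in\mathcal C$ and the modified algorithm has error at most $c_1\Delta/2$.

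Fix the seed. Each answer is an affine function of $g$ whose coefficients are determined by the earlier answers. By induction over the queries, the conditional law of $g$ given all answers is that of a fixed vector plus a standard Gaussian vector in the common kernel of the linear parts.

The vector $v$ lies in this kernel. If we also condition on $g-\langle g,v\rangle v$, the output is fixed and $\langle g,v\rangle$ is normal with variance $1$. By Lemma 2, two points of $\mathcal C$ on this line at distance $t$ have entropies that differ by at least $c_1\Delta t$. Hence $E$ confines $\langle g,v\rangle$ to an interval of length $1$, and
$$\mathbb P(E)\le(2\pi)^{-1/2}<0.4.$$

If the conclusion were false, Markov's inequality for the cost and for the squared error would give $\mathbb P(E)\ge0.9\,(1-\frac1{10}-\frac1{16})>0.7$. This is a contradiction. ∎

The next bound contains the same sum over levels as (4).

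**Proposition 1.** *Let $T\ge1$ and $n=\lceil\log(2T)/\log(1/\lambda)\rceil$. Let $K_1,L\in\mathbb N$, with $L=1$ if $\omega=0$, and set $K_\ell=2^{\ell-1}K_1$. Assume that*
$$s_{K_1}\ge n+2,\qquad K_1^\eta\ge b_n,\qquad L^2K_L^\omega\le T.\tag{5}$$
*Then there is a family of hierarchies, admissible for $\alpha=\infty$ and with $\mathcal G_K=\mathcal G$ for $K\ge K_L$, on which every algorithm of expected cost at most $T/10$ has worst-case RMSE at least*
$$c\,T^{-1/2}\sum_{\ell=1}^LK_\ell^{\omega/2-\eta}.\tag{6}$$
*The constant $c$ depends only on $B,\eta,\omega$.*

*Proof.* Put $m_\ell=T/(LK_\ell^\omega)$, so that $m_\ell\ge L$ by (5). Put $\sigma_\ell=c_0K_\ell^{-\eta}$, with $c_0>0$ to be chosen. The Gaussian vector $g$ consists of $2^n\times2^n$ matrices $W_1,\dots,W_L$ and scalars $t_1,\dots,t_L$. With $u=(x_2,\dots,x_{n+1})$, define
$$H_\ell=W_\ell+\frac{t_\ell}{\sqrt{m_\ell}}\,I,\qquad h_K^g(x)=a+\sum_{\ell:\,K_\ell\le K}\sigma_\ell\,x_{s_{K_\ell}}\,q_{H_\ell}(u).\tag{7}$$
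We verify the conditions of Lemma 5.

*Condition (a).* Let $\mathcal C$ be the set on which
$$\sum_\ell\sigma_\ell\|q_{H_\ell}\|_\infty\le r,\qquad\max_\ell\|q_{W_\ell}\|_2\le4,\qquad\max_\ell\frac{|t_\ell|}{\sqrt{m_\ell}}\le10 .$$
By Lemma 4(iii) and (5), the first sum has expectation at most $2c_0/(1-2^{-\eta})$. For small $c_0$, the first condition thus fails with probability at most $0.01$. The second fails with probability at most $L\lambda^n/100\le0.01$, because $L\le T$ and $T\lambda^n\le1/2$. The third fails with probability at most $\sum_\ell(100m_\ell)^{-1}\le0.01$. Hence $\mathcal C$ has measure at least $0.97$.

Let $g\in\mathcal C$. Then $|h^g-a|\le r$. The factors $x_1$, $x_{s_{K_\ell}}$ and $q_{H_\ell}(u)$ depend on disjoint variables. By Lemma 4(i), every partial derivative of $\mathcal G_K^g$ is therefore bounded by $a+r\le B$. Moreover, after decreasing $c_0$ if necessary,
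$$\|\mathcal G^g-\mathcal G_K^g\|_2\le14\sum_{K_\ell>K}\sigma_\ell\le\frac{14c_0}{1-2^{-\eta}}K^{-\eta}\le BK^{-\eta}.$$

*Condition (b).* Consider queries of total cost at most $T$, and let $N_\ell\le T$ be the number of those with $K\ge K_\ell$. Summing a geometric series for each query gives $\sum_\ell N_\ell K_\ell^\omega\le C_\omega T$. Here $C_\omega=(1-2^{-\omega})^{-1}$ if $\omega>0$, and $C_0=1$.

Let $\Pi_\ell$ and $p_\ell$ be given by Lemma 4(ii) for the $u$-coordinates of these $N_\ell$ queries. Let $\tilde v$ be the vector with $W_\ell$-component $-\Pi_\ell/\sqrt{m_\ell}$ and $t_\ell$-component $1$, for each $\ell$. The squared Frobenius norm of $\Pi_\ell$ equals its rank, so
$$|\tilde v|^2\le\sum_\ell\Big(\frac{N_\ell}{m_\ell}+1\Big)\le(C_\omega+1)L .$$

Adding $\tilde v$ to $g$ adds $(I-\Pi_\ell)/\sqrt{m_\ell}$ to $H_\ell$. Therefore
$$h_K^{g+\tilde v}-h_K^g=\sum_{K_\ell\le K}\frac{\sigma_\ell}{\sqrt{m_\ell}}\,x_{s_{K_\ell}}\,p_\ell(u).$$
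This function is nonnegative. It vanishes, together with its gradient, at every query made at resolution $K$. Since $\int p_\ell\ge1-T\lambda^n\ge1/2$, we also have
$$\mathbb E\big(h^{g+\tilde v}-h^g\big)\ge\frac14\sum_\ell\frac{\sigma_\ell}{\sqrt{m_\ell}}=\frac{c_0}4\sqrt{\frac LT}\,\sum_\ell K_\ell^{\omega/2-\eta}.$$
Thus $v=\tilde v/|\tilde v|$ satisfies (b) with $\Delta$ of the form (6), and Lemma 5 applies. ∎

We can now determine the optimal cost in the setting of [5].

**Theorem 3.** *Let $s_K=K$, $\alpha\in\mathbb N\cup\{\infty\}$ and $\eta>1/2$. As $\varepsilon\to0$,*
$$\operatorname{Cost}(\varepsilon)\asymp\begin{cases}\varepsilon^{-2}|\log\varepsilon|^{\omega-2\eta},&\omega<2\eta,\\ \varepsilon^{-2}|\log\varepsilon|^{2},&\omega=2\eta,\\ \varepsilon^{-\omega/\eta},&\omega>2\eta.\end{cases}$$
*The same holds for $0<\eta\le1/2$, except that the lower bound in the first case is replaced by $c\,\varepsilon^{-2}|\log\varepsilon|^{-2}$.*

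*Proof.* For the upper bounds, use Theorem 1 with $k=\gamma=1$ and rescale $\varepsilon$.

If $\omega<2\eta$, take $K_0=\lfloor|\log\varepsilon|/\log A\rfloor$. The first term of (4) is at most $\varepsilon^{-1}$ times a power of $|\log\varepsilon|$, and $\Sigma^2\le CK_0^{\omega-2\eta}$.

Otherwise take $K_0=1$. Then $\Sigma\le C|\log\varepsilon|$ if $\omega=2\eta$, and $\Sigma^2\le C\varepsilon^{2-\omega/\eta}$ if $\omega>2\eta$.

For the lower bounds, apply Proposition 1 with large $T$, so that $n\asymp\log T$. Let
$$K_*=\big\lceil\max\{n+2,\ b_n^{1/\eta}\}\big\rceil.$$
If $\eta>1/2$, then $K_*\asymp\log T$. If $\eta\le1/2$, then $K_*^\eta\le C\log T$. Each of the following choices satisfies (5) for large $T$.

- If $\omega<2\eta$, take $L=1$ and $K_1=K_*$. The bound (6) is at least $cT^{-1/2}(\log T)^{\omega/2-\eta}$ for $\eta>1/2$, and at least $cT^{-1/2}/\log T$ otherwise.
- If $\omega=2\eta$, take $K_1=K_*$ and $L=\lfloor(\log_2T)/(2\omega)\rfloor$. The bound is at least $cT^{-1/2}\log T$.
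- If $\omega>2\eta$, take $L=1$ and $K_1=\lfloor T^{1/\omega}\rfloor$. The bound is at least $cT^{-\eta/\omega}$.

In each case, let $T$ be a sufficiently small constant multiple of the asserted lower bound. Then (6) exceeds $\varepsilon$ for all small $\varepsilon$, and so $\operatorname{Cost}(\varepsilon)\ge T/10$. ∎

The same construction applies to a single forward map in a fixed dimension.

**Corollary 1.** *Consider the maps $\mathcal G:[0,1]^s\to\mathbb R^d$ whose partial derivatives of all orders, including order zero, are bounded by $B$. Let $3\le M\le1.02^{\,s-2}/20$. With $M$ evaluations, every deterministic algorithm for $J(\mathcal G)$ has worst-case error at least $c$, and every randomized algorithm has worst-case RMSE at least*
$$\frac{c}{\sqrt{M\log M\,\log\log M}} .$$
*Here $c>0$ depends only on $B$. In particular, if an RMSE bound $C_sM^{-\beta}$ with $\beta>1/2$ holds on this class for all $M$, then $C_s$ grows exponentially in $s$.*

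*Proof.* For deterministic algorithms, compare $ax_1e_1$ with $x_1(a+r\,p(x_2,\dots,x_s))e_1$, as in the proof of Theorem 2. The entropies differ by at least $c_1r/2$.

For randomized algorithms, apply Proposition 1 with $s_K\equiv s$, $\omega=0$, $\eta=1$, $L=1$, $T=10M$ and $K_1=\lceil b_n\rceil$. The restriction on $M$ ensures that $n\le s-2$. An evaluation of $\mathcal G$ is a query at resolution $K_1$, and $b_n^2\le C\log M\log\log M$. This gives the stated bound.

The last claim follows by taking the largest permitted $M$. ∎

**Remark 2.** When $s_K=K$, the hierarchy defined by (7) satisfies $\mathcal G_K(x)=\mathcal G(x_1,\dots,x_K,0,0,\dots)$. The lower bounds in Theorem 3 therefore hold for ordinary dimension truncation of a single smooth map.

**Remark 3.** Assumption 1 of [5] also asks for a Lipschitz forward map on a Banach space with a sub-Gaussian prior. Let $s_K=K$, and take the space of sequences with $j^{-\eta/2}x_j\to0$, normed by $\sup_jj^{-\eta/2}|x_j|$. The prior lives on its unit ball. Extend the maps of Proposition 1 by clipping each coordinate to $[0,1]$. Their Lipschitz constants are at most
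$$B+(n+1)\sum_\ell K_\ell^{\eta/2}\sigma_\ell\|q_{H_\ell}\|_\infty,$$
so each of them satisfies that assumption.

The second term has expectation at most $Cnb_nK_1^{-\eta/2}$. If we enlarge $K_*$ to at least $(nb_n)^{3/\eta}$, this expectation tends to zero. For large $T$, we may then add to $\mathcal C$ the requirement that the Lipschitz constant is at most $2B$. Imposing this uniform bound can thus affect only the power of the logarithm in the first case of Theorem 3.

## 5 Slowly growing parameter dimension

If $K$ mainly measures the mesh resolution, the number $s_K$ of parameters may grow much more slowly than $K$. To see when smoothness then becomes useful, define the optimal exponent
$$p^*=\limsup_{\varepsilon\to0}\frac{\log\operatorname{Cost}(\varepsilon)}{\log(1/\varepsilon)} .$$

**Theorem 4.**

*(i) If $\omega\ge2\eta$, then $p^*=\omega/\eta$.*

*(ii) If $\omega<2\eta$, then $p^*\le2$, and $p^*<2$ holds if and only if $s_K=O(\log K)$.*

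*(iii) If $\omega<2\eta$ and $s_K=o(\log K)$, then*
$$p^*=\frac{2\alpha}{2\alpha+1}\Big(\frac1\alpha+\frac\omega\eta\Big),$$
*which is read as $\omega/\eta$ when $\alpha=\infty$.*

*Proof.* (i) Theorem 1 with $K_0=1$ gives $p^*\le\max\{2,\omega/\eta\}$ for every $(s_K)$.

For the lower bound, use Lemma 5 with a scalar $g$ and
$$h_K^g=a+\mathbf 1_{\{K\ge K_1\}}\,c_0K_1^{-\eta}g,\qquad T=K_1^\omega/2 .$$
Condition (a) holds for small $c_0$. No affordable query depends on $g$, so (b) holds with $\Delta=c_0K_1^{-\eta}$. Letting $K_1\to\infty$ shows that $p^*\ge\omega/\eta$ for all $\omega$ and $(s_K)$.

(ii) Suppose $s_K\le\theta\log K$ for large $K$. Take $K_0=\lceil\varepsilon^{-\vartheta}\rceil$ with $0<\vartheta<1/\eta$ in (4). This gives
$$p^*\le\max\big\{\vartheta\,(\omega+\eta/k+\eta\gamma+\theta\log A),\ \ 2-\vartheta(2\eta-\omega)\big\},\tag{8}$$
which is less than $2$ for small $\vartheta$.

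Conversely, suppose $s_K/\log K$ is unbounded. Fix $\beta>\max\{1,\omega\}$, and set $T=K_1^\beta$ and $L=1$. Then $n=O(\beta\log K_1)$, so (5) holds for infinitely many $K_1$. For these values, (6) is at least $cT^{-1/2-\eta/\beta}$. Hence $p^*\ge(1/2+\eta/\beta)^{-1}$, and we let $\beta\to\infty$.

(iii) In (8), choose $\vartheta=2k/(\eta(2k+1))$. Let first $\theta\to0$ and then $\gamma\to0$. Both entries of the maximum become $\frac{2k}{2k+1}(1/k+\omega/\eta)$. Taking $k=\alpha$, or letting $k\to\infty$ if $\alpha=\infty$, gives the upper bound. For $\alpha=\infty$, the lower bound was proved in (i).

Let $\alpha<\infty$. Fix a nonzero smooth function $\zeta\ge0$ with compact support in $(0,1)$ and with $|\zeta^{(i)}|\le1$ for $0\le i\le\alpha$. For a large integer $m$, set $K_1=\lfloor m^{\alpha/\eta}\rfloor$, $T=mK_1^\omega$ and
$$h_K^g=a+\mathbf 1_{\{K\ge K_1\}}\,\sigma\sum_{i=1}^{2m}g_i\,\zeta(2mx_2-i+1),\qquad\sigma=\frac{c_0(2m)^{-\alpha}}{\sqrt{\log(4m)}} .$$

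Since $\mathbb E\max_i|g_i|\le\sqrt{2\log(4m)}$, the event $\sigma(2m)^\alpha\max_i|g_i|\le r$ has probability at least $0.9$ for small $c_0$. On this event, $|h^g-a|\le r$ and the mixed norms are at most $B$. For $K<K_1$, the approximation error is at most $rm^{-\alpha}\le BK^{-\eta}$. This verifies condition (a) of Lemma 5.

Within the budget $T$, at most $m$ queries have $K\ge K_1$. They miss the supports of at least $m$ bumps. The normalized indicator vector of the missed bumps satisfies (b) with $\Delta=c\sigma m^{-1/2}$.

An RMSE below $c\,m^{-\alpha-1/2}/\sqrt{\log(4m)}$ therefore requires cost at least $c\,m^{1+\alpha\omega/\eta}$. Letting $m\to\infty$ gives $p^*\ge(1+\alpha\omega/\eta)/(\alpha+1/2)$, as claimed. ∎

## 6 Conclusion

In the cost model of [5], the MC exponent $2+\omega/\eta$ can be lowered to $\max\{2,\omega/\eta\}$, and no further. Unweighted mixed smoothness of any order does not improve this exponent unless the number of parameters grows at most logarithmically with the resolution. A polynomial gain with $K$ parameters needs additional structure, such as the decaying derivative bounds of [14]. The Darcy example in [5] has that structure, so our bounds do not conflict with the rates observed there.

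Two questions remain open. One is the power of the logarithm when $\omega<2\eta\le1$. The other is the exact exponent at the threshold $s_K\asymp\log K$. We have also not optimized the base $1.02$ in Corollary 1, which makes that statement informative only in large dimensions.

## Appendix A. On sparse-grid interpolation

*Proof of Lemma 3.* Let $I_l$ be piecewise polynomial interpolation of degree $k-1$ on $2^l$ equal subintervals of $[0,1]$, with the same $k$ nodes rescaled to each subinterval. Put $\Delta_0=I_0$ and $\Delta_l=I_l-I_{l-1}$.

The value $\Delta_0f(x)$ is the integral of $f$ against a signed measure of total variation at most $C_k$. For $l\ge1$, Peano's kernel theorem writes $\Delta_lf(x)$ as the integral of $f^{(k)}$ against a signed measure of total variation at most $C_k2^{-kl}$. Taking tensor products gives, for $\boldsymbol l\in\mathbb N_0^s$ and smooth $f$,
$$\sup_x|\Delta_{\boldsymbol l}f(x)|\le C_k^s\,2^{-k|\boldsymbol l|_1}\|f\|_{k,\rm mix}.$$
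The bound extends to all $f\in W^{k,\infty}_{\rm mix}$. Indeed, contracting the argument towards the center of the cube and mollifying produces smooth uniform approximations without increasing the norm.

The series $\sum_{\boldsymbol l}\Delta_{\boldsymbol l}f$ thus converges absolutely and uniformly, with sum $\lim_lI_l^{\otimes s}f=f$. Truncate it to $|\boldsymbol l|_1\le N$. For $0<\theta<k$, we have $\sum_{\boldsymbol l}2^{-\theta|\boldsymbol l|_1}=(1-2^{-\theta})^{-s}$. Hence, for some $A_0=A_0(k,\theta)>1$, the truncation error is at most
$$A_0^s\,2^{-(k-\theta)N}\|f\|_{k,\rm mix},$$
and the number of nodes is at most
$$\sum_{|\boldsymbol l|_1\le N}k^s2^{|\boldsymbol l|_1}\le A_0^s\,2^{(1+\theta)N}.$$

Choose the least $N$ with $A_0^s2^{-(k-\theta)N}\le\delta$. The number of nodes is then at most $2^{1+\theta}A_0^s(A_0^s/\delta)^{(1+\theta)/(k-\theta)}$. Taking $\theta$ so small that $(1+\theta)/(k-\theta)\le1/k+\gamma$ proves the lemma. ∎
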